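# Nearly Minimax Regret for the Linear Contextual Bandit Problem with Dependent Piled Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear contextual bandits with $K$ actions and $d$-dimensional contexts, where the rewards arrive in $T$ piles of size $n$. Huang and Lin gave a regret bound of $\tilde O(n\sqrt{dKT})$ for this problem. We determine how far that rate can be improved when the contexts are fixed in advance and the bounded rewards are independent across piles but arbitrarily dependent within a pile. Let
$$\kappa=\min\Big\{K,\ \max\Big\{1,\ \frac Kn,\ \Big(\frac{K^2T}{n^2d}\Big)^{\frac{d-1}{3d+1}}\Big\}\Big\}.$$
For $T\ge d^2\kappa$, we prove that the minimax expected regret is $n\sqrt{d\kappa T}$ up to logarithmic factors. Hence, for $d\ge2$, the rate $n\sqrt{dKT}$ is optimal at long horizons, and it is preceded by a range where the regret grows as $T^{2d/(3d+1)}$. The exponent comes from the approximation of convex bodies. We also prove that, in this setting and for $T\ge d^2K$, naïve LinUCB and LinUCB with estimated pseudo rewards have worst-case regret $\Omega(n\sqrt{dKT})$ under every choice of their parameter.

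**Keywords:** contextual bandit, piled rewards, dependent rewards, minimax regret

## 1 Introduction

In the contextual bandit problem (CBP), an algorithm repeatedly sees a *context*, selects one of $K$ *actions*, and earns a *reward*. Only the selected action is evaluated, so information about an action can be obtained only by playing it. In the linear version, each action has a hidden weight vector, and its expected reward is the inner product of that vector with the context.

Huang and Lin [11] introduced the *piled-reward setting* to model an ad exchange that reports clicks in bulk. Each of $T$ rounds contains $n$ decisions, whose rewards are revealed together when the round ends. They studied a naïve use of the Linear Upper Confidence Bound algorithm (LinUCB), and a variant, LinUCBPR-ER, that substitutes estimated rewards for the pending ones. For both they gave the bound $\tilde O(n\sqrt{dKT})$, through master algorithms in the style of [3,8]. This is $\sqrt n$ times the bound for $nT$ immediate rewards.

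Whether the factor $\sqrt n$ is needed depends on the noise. The analysis in [11] uses independent rewards, and in that case later work on batched bandits replaces the factor with an additive term [7,10]. Additive terms are also known for delayed linear bandits with a fixed action set [13]. The problem definition in [11], however, specifies only the expected rewards, and independence within a pile is hard to justify in the application. A pile is collected over one period of time. It may contain many visits from one user, or many reactions to one news event.

In this paper, we allow arbitrary dependence within each pile, keep different piles independent, and fix the contexts in advance. We show that the $K$ in $n\sqrt{dKT}$ can be replaced by the quantity $\kappa$ in the abstract. When $T\ge d^2\kappa$, nothing smaller is possible, up to logarithmic factors. Table 1 shows the resulting rates. The lower bound survives weak dependence: if all correlations are at most $\rho$, it loses only a factor $\sqrt\rho$. For $T\ge d^2K$, we further show that neither naïve LinUCB nor LinUCBPR-ER can be tuned to beat $n\sqrt{dKT}$.

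**Table 1.** Minimax regret up to logarithmic factors, for $n\ge K$, $d\ge2$ and $T\ge d^2\kappa$

| number of rounds | regret |
|---|---|
| $T\le n^2d/K^2$ | $n\sqrt{dT}$ |
| $n^2d/K^2\le T\le n^2dK^{(d+3)/(d-1)}$ | $\big(n^{2d+2}d^{d+1}K^{d-1}T^{2d}\big)^{1/(3d+1)}$ |
| $T\ge n^2dK^{(d+3)/(d-1)}$ | $n\sqrt{dKT}$ |

The exponent of $T$ in the middle row is $4/7$ for $d=2$ and $3/5$ for $d=3$, and it tends to $2/3$. It has the following explanation. A pile may be worth only one observation per action, so the algorithm wants to play many different actions in each round. Suppose that the contexts visit $M$ regions in turn, each with its own group of $K/M$ good actions. Learning each group when its turn comes costs about $n\sqrt{dMT}$. Learning the groups in advance, while they are known to be worse by a gap $g$, costs about $gKT/M$. The geometry of the unit ball allows $g\approx M^{-2/(d-1)}$ and no more. Equating the two costs gives the last entry of $\kappa$.

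The closest work on dependent noise is that of Abélès et al. [2], whose upper bounds for linear bandits lose a factor of the mixing time. For non-contextual adversarial bandits with delay $n$, the minimax rate is $\sqrt{nT(n+K)}$ up to logarithms [5]. This is also our rate for $d=1$. A transition between $\sqrt T$ and $T^{2/3}$ is known for bandits in which extra observations have a fixed price [14]. In our problem the price is set by the weight vectors and the contexts. We know of no earlier matching bounds for dependent piles, and the exponent $2d/(3d+1)$ appears to be new.

Section 2 defines the setting and lists the tools we use. Section 3 gives the algorithms, Section 4 proves the lower and upper bounds, and Section 5 concludes.

## 2 Preliminaries

We write $[K]=\{1,\dots,K\}$ and $\|\mathbf x\|_{\mathbf A}=\sqrt{\mathbf x^\top\mathbf A\mathbf x}$, and we let $\mathbf e_l$ be the $l$-th coordinate vector. The symbols $O$ and $\Omega$ hide only absolute constants. Throughout, $K\ge2$ and $N=nT$. As in [11], $t_i$ denotes step $i$ of round $t$. The letters $\sigma,\tau$ denote generic steps.

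An *instance* consists of contexts $\mathbf x_\tau$ and weight vectors $\mathbf u_1,\dots,\mathbf u_K$, all fixed in the unit ball of $\mathbb R^d$, and random rewards $r_{\tau,a}\in[-1,1]$ with $\mathbb E[r_{\tau,a}]=\mathbf x_\tau^\top\mathbf u_a$. The $T$ tables $(r_{t_i,a})_{i\in[n],a\in[K]}$ are independent of each other and of the algorithm's random bits. Nothing else is assumed about the joint distribution within a table.

The algorithm knows $n,T,d,K$. At step $\tau$ it sees $\mathbf x_\tau$ and chooses $a_\tau$, and it sees $r_{\tau,a_\tau}$ at the end of that round. Write $\mathbf x_\tau=\|\mathbf x_\tau\|\hat{\mathbf x}_\tau$ with $\hat{\mathbf x}_\tau$ a unit vector, and let $a_\tau^*$ maximize $\hat{\mathbf x}_\tau^\top\mathbf u_a$. The *gap* of action $a$ is $\Delta_{\tau,a}=\mathbf x_\tau^\top(\mathbf u_{a^*_\tau}-\mathbf u_a)\in[0,2]$. The actions of a round are independent of its table, so the expected regret is
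$$\mathbb E\sum_\tau(r_{\tau,a^*_\tau}-r_{\tau,a_\tau})=\mathbb E\sum_\tau\Delta_{\tau,a_\tau}.$$
We call this simply the *regret*.

Define
$$\gamma=\Big(\frac{K^2T}{n^2d}\Big)^{\frac{d-1}{3d+1}},\qquad \kappa=\min\{K,\max\{1,K/n,\gamma\}\},\qquad \Phi=n\sqrt{d\kappa T}.$$
For $d\ge2$, let $g_0=\kappa^{-2/(d-1)}$. Squaring both sides verifies the identity
$$\frac{g_0KT}{\kappa}=\Phi\cdot\Big(\frac\gamma\kappa\Big)^{\frac{3d+1}{2(d-1)}}.\tag{1}$$
We also put $\Lambda=\ln(2dKN)$ and $D=2d\Lambda$.

Ridge regression with parameter $\lambda\ge1$ on samples $(\mathbf x_j,r_j)$ uses $\mathbf A=\lambda\mathbf I+\sum_j\mathbf x_j\mathbf x_j^\top$ and $\mathbf w=\mathbf A^{-1}\sum_jr_j\mathbf x_j$. We need four known facts. In Facts 2 and 3, $\|\mathbf x_j\|\le1$, $\|\mathbf u\|\le1$ and $r_j\in[-1,1]$.

**Fact 1 (elliptical potential).** *Let $\mathbf G_1,\dots,\mathbf G_T\succeq0$ be $d\times d$ matrices of trace at most 1, and let $\mathbf V_t=\lambda\mathbf I+\sum_{t'<t}\mathbf G_{t'}$. Then $\sum_t\operatorname{tr}(\mathbf V_t^{-1}\mathbf G_t)\le2d\ln(1+T)\le D$.*

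Indeed, $y_t=\operatorname{tr}(\mathbf V_t^{-1}\mathbf G_t)$ lies in $[0,1]$, so $y_t\le2\ln(1+y_t)\le2\ln(\det\mathbf V_{t+1}/\det\mathbf V_t)$. The sum telescopes.

**Fact 2 (cf. [8], Lemma 1).** *Suppose the $\mathbf x_j$ are fixed and the $r_j$ are independent with means $\mathbf x_j^\top\mathbf u$. For fixed $\mathbf x$ and $y>0$, with probability at least $1-2e^{-y^2/2}$,*
$$|\mathbf x^\top(\mathbf w-\mathbf u)|\le(y+\sqrt\lambda)\|\mathbf x\|_{\mathbf A^{-1}}.$$

This follows from Hoeffding's inequality, because $\sum_j(\mathbf x^\top\mathbf A^{-1}\mathbf x_j)^2\le\|\mathbf x\|^2_{\mathbf A^{-1}}$ and the bias $\lambda|\mathbf x^\top\mathbf A^{-1}\mathbf u|$ is at most $\sqrt\lambda\|\mathbf x\|_{\mathbf A^{-1}}$.

**Fact 3 ([1], Theorem 2).** *Suppose $T$ samples are generated sequentially, and $r_j$ has conditional mean $\mathbf x_j^\top\mathbf u$ given $\mathbf x_j$ and the past. With probability at least $1-\delta$, for every prefix of the samples and every $\mathbf x$,*
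$$|\mathbf x^\top(\mathbf w-\mathbf u)|\le\big(\sqrt{d\ln(1+T)+2\ln(1/\delta)}+\sqrt\lambda\big)\|\mathbf x\|_{\mathbf A^{-1}}.$$

**Fact 4 ([15], Corollary 3.3).** *For a fixed symmetric matrix $\mathbf H$ and a bounded random symmetric matrix $\mathbf Z$, we have $\mathbb E\operatorname{tr}\exp(\mathbf H+\mathbf Z)\le\operatorname{tr}\exp(\mathbf H+\ln\mathbb Ee^{\mathbf Z})$.*

## 3 Proposed Algorithm

A simple way to remove the dependence is *subsampling*. Take an algorithm for immediate rewards. At every step of round $t$, play the action that it would choose for the present context in its current state. At the end of the round, update it with just one step, drawn uniformly from the $n$ steps. We will see that subsampling is nearly optimal when $\kappa=K$.

To do better, we keep one reward *per action* from each pile. At each step, the algorithm forms a *shortlist* of actions that are still uncertain and may be within a tolerance $g$ of the best. It plays each of them with a small probability, and we call such a play a *probe*. The tolerance lets it learn about an action that is known to be suboptimal now but may be optimal for a later context.

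When it does not probe, the algorithm maximizes the *lower* confidence bound. Its loss is then controlled by the uncertainty of the optimal action alone. This use of pessimism is familiar from offline learning [12], and sampling only above an uncertainty threshold comes from selective sampling [6]. We call the result LinUCB with Shortlist (LinUCBSL).

**Algorithm 1** LinUCBSL under the piled-reward setting

*Parameters:* $\alpha>0$, $\eta\ge0$, $g\in[0,\infty]$, and an integer $\ell\ge n$. Set $\lambda=2\Lambda$.

For $t=1,\dots,T$:

1. For each action $a$, compute $\mathbf A_{t,a}$ and $\mathbf w_{t,a}$ by ridge regression on the probes of $a$ kept in earlier rounds.
2. For each step $\tau$ of round $t$:
   - For each $a$, let $c_{\tau,a}=\|\mathbf x_\tau\|_{\mathbf A_{t,a}^{-1}}$, $\ \mathrm{ucb}_{\tau,a}=\mathbf x_\tau^\top\mathbf w_{t,a}+\alpha c_{\tau,a}$ and $\mathrm{lcb}_{\tau,a}=\mathbf x_\tau^\top\mathbf w_{t,a}-\alpha c_{\tau,a}$.
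   - Call $a$ a *candidate* if $c_{\tau,a}\ge\eta$ and $\mathrm{ucb}_{\tau,a}\ge\max_b\mathrm{lcb}_{\tau,b}-g$.
   - Let $S_\tau$ consist of the $\ell$ candidates with the largest $\mathrm{ucb}_{\tau,a}$, or of all candidates if there are fewer. Break ties by index.
   - Using fresh randomness, probe each action of $S_\tau$ with probability $1/\ell$. With the remaining probability $1-|S_\tau|/\ell$, play $\arg\max_b\mathrm{lcb}_{\tau,b}$.
3. Receive the pile. For each action, *keep* its first probe of the round, if there is one. Discard all other rewards.

## 4 Theoretical Analysis

We prove the lower bound first and then the matching upper bound. The last subsection treats the two algorithms of [11].

### 4.1 Regret lower bound for all algorithms

We begin with a standard packing of the sphere.

**Lemma 1.** *For integers $p,M\ge2$, there are unit vectors $\mathbf v_1,\dots,\mathbf v_M\in\mathbb R^p$ with $\mathbf v_j^\top\mathbf v_{j'}\le1-\frac12M^{-2/(p-1)}$ for all $j\ne j'$.*

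*Proof.* Let $\delta=M^{-1/(p-1)}$. Take a maximal subset of the unit ball of $\mathbb R^{p-1}$ with pairwise distances at least $\delta$. The balls of radius $\delta$ around its points cover the unit ball, so it has at least $\delta^{-(p-1)}=M$ points. Lifting the points to the upper unit hemisphere does not decrease their distances. Unit vectors at distance at least $\delta$ have inner product at most $1-\delta^2/2$. ∎

Now we construct the hard instances. Take integers $1\le M\le K/2$ and $L\ge1$ with $ML\le T$. Take $g\in(0,1]$ and unit vectors $\mathbf v_1,\dots,\mathbf v_M$, supported on the first $p$ coordinates, with pairwise inner products at most $1-g$. We use one of two layouts.

- *Narrow:* $p=d$ and $L=1$. Put $\mathbf y_{j,1}=\mathbf v_j/\sqrt2$ and $\mathbf z_{j,1}=\mathbf v_j$.
- *Wide:* $p+L=d$. Put $\mathbf y_{j,l}=(\mathbf v_j+\mathbf e_{p+l})/\sqrt2$ and $\mathbf z_{j,l}=\mathbf e_{p+l}$.

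For each $(j,l)\in[M]\times[L]$, reserve a *block* of $h=\lfloor T/(ML)\rfloor$ rounds in which every context is $\mathbf y_{j,l}$. Any remaining rounds have context $\mathbf 0$.

Form disjoint groups $G_1,\dots,G_M$ of $k=\lfloor K/M\rfloor\ge2$ actions each. Draw the *winners* $\omega_{j,l}\in G_j$ independently and uniformly. Given $0<\epsilon\le\min\{g/4,1/(4\sqrt L)\}$, set
$$\mathbf u_a=\frac{\sqrt2}{4}\mathbf v_j+\sqrt2\,\epsilon\sum_{l:\ \omega_{j,l}=a}\mathbf z_{j,l}\qquad\text{for }a\in G_j,\tag{2}$$
and set $\mathbf u_a=\mathbf 0$ outside the groups. These vectors have norm at most 1. In block $(j',l)$, action $a\in G_j$ has expected reward
$$\tfrac14\mathbf v_j^\top\mathbf v_{j'}+\epsilon\,\theta_{j,j'}\,\mathbb 1[a=\omega_{j,l}]\ \in[-\tfrac12,\tfrac12],\tag{3}$$
where $\theta_{j,j'}=\mathbf v_j^\top\mathbf v_{j'}$ in the narrow layout and $\theta_{j,j'}=1$ in the wide layout. For each round and each action, draw one independent sign in $\{-1,1\}$ with the required mean. It serves as the reward of that action at all $n$ steps of the round.

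The next lemma adapts the change-of-measure argument of [4]. A stopping rule accounts for the observations made in other blocks.

**Lemma 2.** *Suppose that, in any round whose contexts are all equal, an algorithm plays at most $s$ distinct actions from each group. If $32\epsilon^2sh\le k$, then for some choice of winners its regret is at least*
$$\min\Big\{\frac{\epsilon N}{16},\ \frac{gKL}{2048\,\epsilon^2}\Big\}.$$
*For $M=1$, the second entry can be omitted.*

*Proof.* Let $F_{j,l}(a)$ be the fraction of the steps of block $(j,l)$ at which $a$ is played. Let $W_{j,l}$ count the plays of actions of $G_j$ in the blocks $(j',l)$ with $j'\ne j$.

By (3), in block $(j,l)$ every action other than $\omega_{j,l}$ has gap at least $\epsilon$, and every action of another group has gap at least $g/4$. Averaging the two resulting bounds gives
$$\sum_\tau\Delta_{\tau,a_\tau}\ge\sum_{j,l}\Big[\frac g8W_{j,l}+\frac{\epsilon nh}2\big(1-F_{j,l}(\omega_{j,l})\big)\Big].\tag{4}$$

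Fix $(j,l)$, and condition on the other winners and on the algorithm's random bits. Put $W_0=k/(32\epsilon^2)$ and $Y_a=F_{j,l}(a)\,\mathbb 1[W_{j,l}\le W_0]$. The bracket in (4) is at least
$$(1-Y_{\omega_{j,l}})\min\{gW_0/8,\ \epsilon nh/2\}.\tag{5}$$

If the running count $W_{j,l}$ ever exceeds $W_0$, stop the interaction before the pile of that round is revealed. Each $Y_a$ is a function of the stopped history. Let $P_a$ be the law of that history when $\omega_{j,l}=a$. Let $P_0$ be its law when the term $\mathbf z_{j,l}$ is deleted from (2).

The reward distributions under $P_0$ and $P_a$ differ only for action $a$ in the blocks $(j',l)$, $j'\in[M]$. Let $O_a$ count the revealed rounds of those blocks in which $a$ is played. Each such round reveals a single sign for $a$. Two signs with means $\mu,\mu'\in[-\frac12,\frac12]$ have Kullback–Leibler divergence at most $(\mu-\mu')^2/(1-\mu'^2)\le2(\mu-\mu')^2$. The chain rule therefore gives $\mathrm{KL}(P_0\|P_a)\le2\epsilon^2\,\mathbb E_0[O_a]$.

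By the stopping rule,
$$\sum_{a\in G_j}O_a\le sh+W_0\le\frac k{16\epsilon^2},$$
so the average divergence over $a\in G_j$ is at most $1/8$. Also $\sum_aY_a\le1$. Pinsker's and Jensen's inequalities yield
$$\frac1k\sum_{a\in G_j}\mathbb E_a[Y_a]\le\frac1k+\sqrt{\frac1{16}}\le\frac34.$$
Thus the first factor of (5) has expectation at least $1/4$. Summing over the $ML$ blocks, with $MLh\ge T/2$ and $Mk\ge K/2$, proves the bound on average over the winners. If $M=1$, then $W_{j,l}=0$, and (5) holds without the entry $gW_0/8$. ∎

We record the case of a single group. Take $M=1$ and $g=1$. Use the narrow layout if $d=1$, and the wide layout with $p=1$ otherwise, so that $L\ge d/2$. If $s\le K$ and $T\ge d^2K/s$, then $\epsilon=\frac16\sqrt{LK/(sT)}$ meets all the conditions. Lemma 2 gives an instance with
$$\text{regret}\ \ge\ \frac n{136}\sqrt{\frac{dKT}s}.\tag{6}$$
Every algorithm satisfies the hypothesis with $s=\min\{n,K\}$.

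**Theorem 1.** *In the setting of Section 2, suppose $T\ge d^2\kappa$. Every algorithm has, on some instance, regret*
$$\Omega\Big(n\sqrt{d\kappa T/\min\{d,\ln K\}}\Big).$$
*If $d\ge2$ and $T\ge\max\{d^2K,\ n^2dK^5\}$, then every algorithm has regret $\Omega(n\sqrt{dKT})$ on some instance.*

*Proof.* We always have $\kappa\ge\max\{1,K/n\}=K/\min\{n,K\}$. If $\kappa\le4\max\{1,K/n\}$, then (6) gives regret $\Omega(\Phi)$.

Suppose instead that $\kappa>4\max\{1,K/n\}$. Then $\kappa\le\gamma$ and $d\ge2$, and (1) gives
$$g_0KT/\kappa\ge\Phi.\tag{7}$$
Take $M=\lfloor\kappa/2\rfloor\ge\max\{2,\kappa/4\}$ and the vectors of Lemma 1, with $g=\frac12M^{-2/(p-1)}$. Choose the layout as follows.

- If $d\le1+\ln K$, use the narrow layout. Then $g\ge g_0/2$.
- Otherwise $d\ge3$. Use the wide layout with $p=\lfloor d/2\rfloor+1$. Then $L\ge d/4$ and $p-1\ge\frac12\ln K$, so $g\ge e^{-4}/2$.

In both cases $g\ge g_0/110$ and $ML\le\kappa d\le T$. Set
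$$\epsilon=\frac1{440}\sqrt{\frac{L\kappa}T}\le\frac{\Phi}{440N}.$$
By (7) and $\kappa\ge K/n$, we have $\Phi/N\le g_0$, so $\epsilon\le g/4$. By $T\ge d^2\kappa$, we have $\Phi/N\le1/\sqrt d$, so $\epsilon\le1/(4\sqrt L)$. Finally, $32\epsilon^2h\le32\kappa/(440^2M)\le1$. Hence Lemma 2 applies to every algorithm with $s=k$.

By (7), $gKL/\epsilon^2=440^2gKT/\kappa\ge1760\,\Phi$. The minimum in Lemma 2 is therefore its first entry, which is $\Omega(n\sqrt{L\kappa T})$. In both layouts $L=\Omega(d/\min\{d,\ln K\})$, and the first claim follows.

Under the assumptions of the second claim, $K^2T/(n^2d)\ge K^7$, so $\gamma\ge K$ and $\kappa=K$. The claim is already proved if $\kappa\le4\max\{1,K/n\}$ or $d=2$. Otherwise, use the wide layout above regardless of $K$. Since $p\ge2$, we have $g\ge K^{-2}/2$. Since $T\ge n^2dK^5$, inequality (7) holds with $K^{-2}$ in place of $g_0$. The same calculation now applies with $L\ge d/4$. ∎

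The condition $T\ge d^2\kappa$ holds whenever $T\ge d^2K$. When it fails, $\Phi$ exceeds $N/\sqrt d$, and so it is within a factor $2\sqrt d$ of the trivial bound $2N$ or above it.

**Corollary 1.** *Let $0<\rho\le1$. The bounds of Theorem 1, multiplied by $\sqrt\rho$, hold even if any two distinct rewards are required to have correlation in $[0,\rho]$.*

*Proof.* In the instances above, multiply every reward by its own independent sign of mean $\sqrt\rho$. This multiplies all weight vectors and gaps by $\sqrt\rho$. Two copies of a sign with mean $\mu$ now have correlation $\rho(1-\mu^2)/(1-\rho\mu^2)\le\rho$, and all other pairs are independent. Any algorithm for the new instances can be run on the old ones by drawing the extra signs itself. ∎

### 4.2 Regret for LinUCBSL and subsampling

The contexts are fixed, so the uncertainties and shortlists of a round are determined by the history before that round. Condition on this history, and let $a\in S_\tau$. Step $\tau$ is a probe of $a$ with probability $1/\ell$. Since $n\le\ell$,
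$$\Pr[\tau\text{ is a kept probe of }a]\ \ge\ \frac1\ell\Big(1-\frac1\ell\Big)^{n-1}\ \ge\ \frac1{e\ell}.\tag{8}$$
The first lemma shows that the kept probes of an action represent all the steps at which it was shortlisted.

**Lemma 3.** *With probability at least $1-1/N$, for all $a\in[K]$ and $t\in[T]$,*
$$\frac1\ell\sum_{\sigma\text{ before round }t:\ a\in S_\sigma}\mathbf x_\sigma\mathbf x_\sigma^\top\ \preceq\ 5\mathbf A_{t,a}.$$

*Proof.* We use the matrix Laplace method of [15]. Fix $a$. Let $\mathbf Z_t=\mathbf x_\tau\mathbf x_\tau^\top$ if $\tau$ is the kept probe of $a$ in round $t$, and let $\mathbf Z_t=\mathbf 0$ if there is none. Write $\mathbb E_t$ for expectation given the earlier rounds. Put $\bar{\mathbf Z}_t=\mathbb E_t\mathbf Z_t$ and $\beta=1-1/e$.

Since $\mathbf 0\preceq\mathbf Z_t\preceq\mathbf I$, we have $e^{-\mathbf Z_t}\preceq\mathbf I-\beta\mathbf Z_t$. Operator monotonicity of the logarithm gives $\ln\mathbb E_te^{-\mathbf Z_t}\preceq-\beta\bar{\mathbf Z}_t$. Let $\mathbf H_t=\sum_{t'<t}(\beta\bar{\mathbf Z}_{t'}-\mathbf Z_{t'})$. By Fact 4, $\operatorname{tr}\exp\mathbf H_t$ is a supermartingale, and it starts at $d$.

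By Markov's inequality, $\mathbf H_t\preceq\lambda\mathbf I$ except with probability $de^{-\lambda}\le1/(KTN)$. That event says $\beta\sum_{t'<t}\bar{\mathbf Z}_{t'}\preceq\mathbf A_{t,a}$. Now apply (8), the inequality $e/\beta\le5$, and a union bound over $a$ and $t$. ∎

Call a set of steps a *$g$-cell* if $\Delta_{\sigma,a^*_\tau}\le g$ for all $\sigma,\tau$ in it. The next lemma charges the uncertainty of the optimal actions once per cell, however many different optimal actions the cell contains. The algorithm does not need to know the cells.

**Lemma 4.** *Suppose the steps can be partitioned into at most $M$ $g$-cells $C$, each with $\eta^2|C|\le\ell$. Suppose also that, with probability at least $1-1/N$,*
$$\mathrm{lcb}_{\tau,a}\le\mathbf x_\tau^\top\mathbf u_a\le\mathrm{ucb}_{\tau,a}\quad\text{for all }\tau,a.\tag{9}$$
*Then the regret of LinUCBSL is at most*
$$2\alpha\sqrt{7\ell MDN}+2\alpha\sqrt{eKDN}+\min\{g,2\}\cdot\min\Big\{\frac{KN}\ell,\ \frac{eKD}{\eta^2}\Big\}+4,$$
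*where $eKD/\eta^2=\infty$ if $\eta=0$.*

*Proof.* Let $\mathcal E$ be the event that both (9) and the conclusion of Lemma 3 hold. Its complement contributes at most $2N\cdot2/N=4$.

Call step $\tau$ *complete* if $S_\tau$ contains every action $a$ with $\Delta_{\tau,a}\le g$ and $c_{\tau,a}\ge\eta$. On $\mathcal E$, every such action is a candidate. We bound the gap of the played action on $\mathcal E$ in three cases.

- The step is complete and is not a probe. The played action has expected reward at least $\mathrm{lcb}_{\tau,a^*_\tau}$, so its gap is at most $2\alpha c_{\tau,a^*_\tau}$.
- The step is complete and is a probe. Then $\mathrm{ucb}_{\tau,a_\tau}\ge\mathrm{lcb}_{\tau,a_\tau^*}-g$, so the gap is at most $g+2\alpha c_{\tau,a_\tau}+2\alpha c_{\tau,a_\tau^*}$.
- The step is not complete. Some candidate $b$ with $\Delta_{\tau,b}\le g$ was left out, so $|S_\tau|=\ell$ and the step is a probe. Since $\mathrm{ucb}_{\tau,a_\tau}\ge\mathrm{ucb}_{\tau,b}$, the gap is at most $g+2\alpha c_{\tau,a_\tau}$.

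No gap exceeds 2. Therefore, on $\mathcal E$,
$$\sum_\tau\Delta_{\tau,a_\tau}\le2\alpha\sum_{\tau\text{ complete}}c_{\tau,a^*_\tau}+\sum_{\tau\text{ probe}}\big(2\alpha c_{\tau,a_\tau}+\min\{g,2\}\big).\tag{10}$$

We first bound the sum over probes, without conditioning on $\mathcal E$. By (8), and by Fact 1 applied to each action,
$$\mathbb E\sum_{\tau\text{ probe}}c_{\tau,a_\tau}^2\ \le\ e\,\mathbb E\sum_{\tau\text{ kept}}c_{\tau,a_\tau}^2\ \le\ eKD.$$
The Cauchy–Schwarz inequality gives $\mathbb E\sum_{\tau\text{ probe}}c_{\tau,a_\tau}\le\sqrt{eKDN}$. Every probe has $c_{\tau,a_\tau}\ge\eta$, so the expected number of probes is at most $eKD/\eta^2$. It is also at most $KN/\ell$, because $|S_\tau|\le K$.

For the sum over complete steps, work on $\mathcal E$ and fix a cell $C$. Define
$$\mathbf G_t=\frac1\ell\sum_{\sigma\in C\text{ complete, in round }t}\mathbf x_\sigma\mathbf x_\sigma^\top,\qquad\mathbf V_t=\mathbf I+\sum_{t'<t}\mathbf G_{t'}.$$
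Let $\tau\in C$ lie in round $t$, and let $a=a^*_\tau$. Every step $\sigma$ that contributes to $\mathbf V_t$ is complete and has $\Delta_{\sigma,a}\le g$. Hence either $a\in S_\sigma$ or $c_{\sigma,a}<\eta$.

The steps with $a\in S_\sigma$ contribute at most $5\mathbf A_{t,a}$, by Lemma 3. Each other step satisfies $\mathbf x_\sigma\mathbf x_\sigma^\top\preceq\eta^2\mathbf A_{t,a}$, because $\mathbf A_{t,a}$ increases with $t$. Together these contribute at most $(\eta^2|C|/\ell)\mathbf A_{t,a}\preceq\mathbf A_{t,a}$. Finally, $\mathbf I\preceq\mathbf A_{t,a}$. It follows that
$$\mathbf V_t\preceq7\mathbf A_{t,a},\qquad\text{and so}\qquad c^2_{\tau,a_\tau^*}\le7\|\mathbf x_\tau\|^2_{\mathbf V_t^{-1}}.$$
Since $\operatorname{tr}\mathbf G_t\le n/\ell\le1$, Fact 1 gives
$$\sum_{\tau\in C\text{ complete}}c^2_{\tau,a^*_\tau}\le7\ell\sum_t\operatorname{tr}(\mathbf V_t^{-1}\mathbf G_t)\le7\ell D.$$
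Summing over the cells and applying Cauchy–Schwarz, the first sum in (10) is at most $\sqrt{7\ell MDN}$. ∎

It remains to count the cells. We use the construction behind Dudley's theorem on approximating convex bodies by polytopes [9]. We include the proof because the constant must be independent of $d$.

**Lemma 5.** *If $d\ge2$, the steps of any instance can be partitioned into at most $\kappa$ $g$-cells with $g=72^2g_0$. If $d=1$, they can be partitioned into at most two $0$-cells.*

*Proof.* For $d=1$, partition the steps by $\hat{\mathbf x}_\tau$. For $d\ge2$, let $\delta=72\kappa^{-1/(d-1)}$, so that $g=\delta^2$. If $\delta\ge2$, one cell suffices, so assume $\delta<2$.

Write $\mathbf u^*_\tau=\mathbf u_{a^*_\tau}$ and $\mathbf q_\tau=\hat{\mathbf x}_\tau+\mathbf u^*_\tau$. The optimality of $a^*_\sigma$ and $a^*_\tau$ gives
$$\Delta_{\sigma,a^*_\tau}\le\hat{\mathbf x}_\sigma^\top(\mathbf u^*_\sigma-\mathbf u^*_\tau)\le(\hat{\mathbf x}_\sigma-\hat{\mathbf x}_\tau)^\top(\mathbf u^*_\sigma-\mathbf u^*_\tau)\le\tfrac14\|\mathbf q_\sigma-\mathbf q_\tau\|^2.$$
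Choose a maximal subset of the points $\mathbf q_\tau$ with pairwise distances at least $\delta$, and let $m$ be its size. Assign each step $\tau$ to a chosen point within distance $\delta$ of $\mathbf q_\tau$. By the display, each of the $m$ classes is a $\delta^2$-cell.

Let $P$ be the convex hull of the weight vectors, $B$ the closed unit ball, and $\zeta=\delta/2<1$. Every $\mathbf q_\tau$ has distance exactly 1 from $P$, since $\hat{\mathbf x}_\tau^\top(\mathbf q_\tau-\mathbf u)\ge1$ for all $\mathbf u\in P$. The open balls of radius $\zeta$ around the chosen points are disjoint, and they lie in $P_+\setminus P_-$, where $P_\pm=P+(1\pm\zeta)B$.

By convexity, $P_-$ contains a translate of $\frac{1-\zeta}{1+\zeta}P_+$. Also $P_+\subseteq3B$. Comparing volumes,
$$m\zeta^d\le\Big(1-\Big(\frac{1-\zeta}{1+\zeta}\Big)^d\Big)3^d\le2\zeta d\,3^d.$$
Since $6d\le12^{d-1}$ for $d\ge2$, we obtain $m\le6d(6/\delta)^{d-1}\le(72/\delta)^{d-1}=\kappa$. ∎

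For subsampling we use SupLinUCB [3,8]. The concatenation of our weight vectors can have norm $\sqrt K$, whereas [8] assumes norm at most 1. We therefore repeat the known argument with one regression per action.

**Lemma 6.** *Subsampled SupLinUCB has regret $O(\Lambda^{3/2}n\sqrt{dKT})$.*

*Proof.* The state at the start of a round is independent of the step sampled from that round. So the regret is $n$ times the regret on the sampled steps. Given the sampled indices, these steps form an instance with $n=1$. It suffices to treat that case.

Use $Q=\lceil\log_2(2T)\rceil$ levels, each with its own ridge regressions with $\lambda=1$. Put $\alpha=1+\sqrt{2\ln(2QKT^2)}$. For each context, start at level $q=1$ with all actions and proceed as follows.

- If some surviving action has level-$q$ uncertainty $c$ with $\alpha c>2^{-q}$, play the first such action and store the sample at level $q$ only.
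- Otherwise, remove the actions whose level-$q$ estimate is more than $2^{1-q}$ below the best surviving estimate, and go to the next level.
- After level $Q$, play a survivor and store nothing.

The level and the action are chosen before the reward is seen. Hence the law of the process is unchanged if each level reads from its own independent copy of the rewards. The steps and actions stored at level $q$ then depend only on the copies of the lower levels. By Fact 2 and a union bound, with probability at least $1-1/T$, every estimate is within $\alpha$ times its uncertainty of the truth.

On this event, the optimal action always survives, and the survivors of level $q$ have gap at most $2^{2-q}$. A step stored at level $q$ therefore has gap at most $2^{3-q}\le8\alpha c$. A step that is not stored has gap at most $2/T$. By Fact 1, the squared uncertainties of the stored steps sum to at most $QKD$. The regret is thus at most $8\alpha\sqrt{QKDT}+4$. ∎

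**Theorem 2.** *In the setting of Section 2, for all $n,T,d\ge1$ and $K\ge2$, there is a polynomial-time algorithm whose regret on every instance is*
$$O\big(n\sqrt{d\kappa T}\,\ln^2(2dKnT)\big).$$

*Proof.* If $\kappa=K$, apply Lemma 6. If $\kappa>T$, every algorithm has regret at most $2N\le2\Phi$. So assume $\kappa<K$ and $\kappa\le T$. Then $K\le n\kappa$ and $\gamma\le\kappa$. For $d\ge2$, identity (1) gives
$$g_0KT/\kappa\le\Phi.\tag{11}$$
We run LinUCBSL with one of two parameter settings.

*Case $d\le1+\ln K$.* Here $d=O(\Lambda)$. Take $g$ from Lemma 5, with $g=0$ for $d=1$, and set
$$\ell=n,\qquad\eta^2=\frac\kappa{2T},\qquad\alpha=\sqrt{(d+2)\Lambda}+\sqrt\lambda=O(\Lambda).$$
Each action keeps at most one probe per round, and that probe is selected independently of the round's rewards. Fact 3 therefore applies to each action, with a zero sample in any round without a probe. Taking $\delta=1/(KN)$ proves (9).

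Cut the cells of Lemma 5 into pieces of at most $\lceil N/\kappa\rceil\le2N/\kappa$ steps. This yields at most $3\kappa$ cells, each with $\eta^2|C|\le n$. The first two terms of Lemma 4 are $O(\alpha\sqrt{n\kappa DN})=O(\Lambda^{3/2}\Phi)$. The third term vanishes for $d=1$. For $d\ge2$ it is $O(Dg_0KT/\kappa)=O(\Lambda^2\Phi)$, by (11).

*Case $d>1+\ln K$.* Here $g_0\ge K^{-2/\ln K}=e^{-2}$. Set
$$\ell=\lceil n\kappa\rceil\ge K,\qquad\eta=0,\qquad g=\infty,\qquad\alpha=2\sqrt\Lambda+\sqrt\lambda.$$
Every shortlist is $[K]$, so the positions and actions of all probes are independent of all rewards. Condition on them. The kept rewards of any one action come from different rounds and are independent. By Fact 2, (9) fails with probability at most $2KNe^{-2\Lambda}\le1/N$.

Apply Lemma 4 with a single cell. The first two terms are $O(\Lambda\Phi)$. The third is at most $2KT/\kappa\le2e^2\Phi$, by (11). ∎

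Theorems 1 and 2 together determine the minimax regret, up to logarithmic factors, whenever $T\ge d^2\kappa$.

### 4.3 Regret for LinUCB and LinUCBPR-ER

Both algorithms of [11] run ridge regression with $\lambda=1$ on all received rewards, and play an action with the highest score $\mathbf x^\top\mathbf w_a+\alpha\|\mathbf x\|_{\mathbf A_a^{-1}}$. Naïve LinUCB changes neither $\mathbf w_a$ nor $\mathbf A_a$ during a round. LinUCBPR-ER adds $\mathbf x\mathbf x^\top$ to $\mathbf A_a$ as soon as it plays $a$, while its pseudo reward leaves $\mathbf w_a$ unchanged ([11], Lemma 5). We break ties by index.

**Theorem 3.** *In the setting of Section 2, suppose $T\ge d^2K$. For every $\alpha>0$, which may depend on $n,T,d,K$, each of naïve LinUCB and LinUCBPR-ER has regret $\Omega(n\sqrt{dKT})$ on some instance.*

*Proof.* Naïve LinUCB plays a single action in a round with equal contexts, so (6) applies with $s=1$.

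Consider LinUCBPR-ER. If $n=1$ or $K<16$, apply (6) with $s=\min\{n,K\}\le15$. So assume $n\ge2$ and $K\ge16$. We use only the contexts $\pm\mathbf e_l$ and $\mathbf 0$. At $\pm\mathbf e_l$, the score of $a$ is its estimate plus $\alpha/\sqrt{1+m_a}$, where $m_a$ counts its previous plays on coordinate $l$, including the pending ones. In both instances below, actions $2,\dots,K$ always have reward 0. Their estimates are then 0, and their scores at $\pm\mathbf e_l$ are positive.

*Case $\alpha\ge\sqrt n/8$.* Let $\epsilon=\frac1{32}\sqrt{dK/T}\le1/\sqrt d$ and $\mathbf u_1=\epsilon(1,\dots,1)^\top$, with no noise. Present each $\mathbf e_l$ for $\lfloor T/d\rfloor$ rounds, that is, for $H=n\lfloor T/d\rfloor\ge K$ steps. Present $\mathbf 0$ in the remaining rounds.

Suppose action 1 is played more than $H/2$ times on some $\mathbf e_l$. At its last such play, its score is at most $\epsilon+\alpha\sqrt{2/H}$. Some other action has $m_a\le H/(2K-2)\le H/K$, and hence a score of at least $\alpha\sqrt{K/(2H)}$. Since $K\ge16$, this forces
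$$\epsilon\ge\alpha\sqrt{\frac K{8H}}\ge\frac18\sqrt{\frac{dK}{8T}}>\epsilon,$$
a contradiction. So the regret is at least $d\epsilon H/2\ge\epsilon N/4=n\sqrt{dKT}/128$.

*Case $\alpha<\sqrt n/8$.* Let $\mathbf u_1=\mathbf e_1/2$. Present $-\mathbf e_1$ in a first phase of $\lceil T/2\rceil$ rounds, and $\mathbf e_1$ afterwards. All rewards equal their means, with one exception. In the first round with context $\mathbf e_1$, the $n$ rewards of action 1 equal one common sign of mean $1/2$.

Until action 1 is played, all estimates are 0 and the unplayed actions have the highest score. So action 1 is played within the first $K$ steps, which belong to the first phase. It is played at most $n$ times in that round. In later rounds of the phase its estimate is at most $-1/4$, so it can be played only while $1+m_1<16\alpha^2<n$. Hence $1\le m_1\le n$ at the end of the phase.

The counts of the other actions differ by at most one. At the end of the phase they therefore satisfy
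$$1+m_a\ge\frac{n(T/2-1)}{K-1}\ge\frac n4,$$
so their scores are at most $2\alpha/\sqrt n<1/4$. In the next round, the estimate of action 1 is at least $1/4$, and it is played all $n$ times.

With probability $1/4$, all these rewards are $-1$. The estimate then becomes $(m_1/2-n)/(1+m_1+n)\le-1/6$, where $m_1$ is the count at the end of the first phase. The score of action 1 is now at most $-1/6+1/8<0$, so it is never played again. At least $T/4$ rounds remain, with a gap of $1/2$ at every step. The regret is at least $N/32\ge n\sqrt{dKT}/32$. ∎

For example, take $d=1$, $n=K$ and $T\ge K$. Then $\kappa=1$, and both algorithms miss the minimax regret by a factor of at least $\sqrt K$, up to logarithms. The linear regret in the second case of the proof does not conflict with the analysis in [11], which uses independent rewards.

## 5 Conclusion

We studied the linear CBP with piled rewards when the contexts are fixed in advance and the rewards may be dependent within each pile. For $T\ge d^2\kappa$, the minimax regret is $n\sqrt{d\kappa T}$ up to logarithmic factors. In this setting, the rate of Huang and Lin can be improved by a factor of $\sqrt{K/\kappa}$ and essentially no more. For $d\ge2$, the improvement disappears at long horizons. For $T\ge d^2K$, neither naïve LinUCB nor LinUCBPR-ER obtains it, whereas LinUCBSL does by probing actions before they are needed.

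Our results do not cover the variant of [11] with underestimated pseudo rewards. They also leave open the exact rate when $T<d^2\kappa$, and the rate when the contexts are independent and identically distributed.
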